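\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{pro}{Proposition}[section]
\newtheorem{them}[pro]{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\skel}{\operatorname{skel}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Nopt}{N_{\rm opt}}
\newcommand{\Nex}{N_{\rm ex}}

\begin{document}

\title{Generalized Benders Decomposition with Vector Conic Constraint:\\
the Optimal Number of Cuts and the Cost of Exact Multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many generalized Benders cuts are needed to solve, to tolerance $\eps$, a mixed-integer nonlinear program with $n$ continuous variables, a constraint $g(x,y)\preceq_K0$ and an arbitrary discrete set. Let $s$ be the dimension of the union of the faces of dimension at most $n$ of the dual cone. For every proper semialgebraic cone, and for the nonnegative functions in the Banach space $C^2([0,1]^q)$, the best possible number of cuts has order $\eps^{-(s+n)/2}$. It is attained by rounding the multipliers. With exact extreme optimal multipliers the method needs $O(\eps^{-s})$ cuts, and it can need order $\eps^{-s+(s-n)/2^{n+1}}$ even when every multiplier is unique. Exact multipliers are therefore optimal if $s=n$ and polynomially suboptimal otherwise.
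\end{abstract}

\noindent{\bf Key words.} {\it Generalized Benders decomposition; MINLP; iteration complexity; dual cone; skeleton of a convex set}

\noindent{\bf AMS subject classifications.} {\it 90C11, 90C25, 90C60, 52A27}

\section{Introduction}

Let $Z$ be a Banach space ordered by a closed convex cone $K$ with nonempty interior. We consider the mixed-integer nonlinear program (MINLP)
\begin{equation}\label{vop}
{\rm(VOP)}\ \left\{\begin{array}{l}
\mathop{\rm minimize}\limits_{x,\,y}\ \ f(x,y)\\
{\rm subject\ to}\ \ g(x,y)\preceq_K0,\quad x\in X,\ y\in Y,
\end{array}\right.
\end{equation}
which is convex in the continuous variable $x$ for each value of the discrete variable $y$. Generalized Benders decomposition, due to Benders \cite{Be} and Geoffrion \cite{Ge}, replaces (VOP) by a master problem in $y$. Each iteration adds to it a cut
\begin{equation}\label{cut}
\eta\ \ge\ L(y,u):=\min_{x\in X}\{f(x,y)+\ip{u}{g(x,y)}\},
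\end{equation}
where $u$ is an optimal Lagrange multiplier of the current subproblem. Wei and Ali \cite{WA} extended the method to vector conic constraints in Banach spaces and proved finite $\eps$-termination for compact $X$ and $Y$. Their argument gives no count of the cuts, and it treats all cones alike.

This paper asks what the cone contributes. \emph{If only $K$ and $n=\dim X$ are given, how many cuts are needed, and is the optimal multiplier the right one to cut with?}

The bounds known to us come from covering arguments. Covering $Y\subset\R^p$ gives order $\eps^{-p}$ for Lipschitz data; see Lan \cite{La} and Zhang and Sun \cite{ZS} for the multistage theory. Covering the multipliers gives order $\eps^{-m}$ when $\dim Z=m$. Neither argument sees $n$ or the shape of $K$. Cut selection rules \cite{MW,BS,HT} aim at the strength of individual cuts, and inexact cuts have been studied as a way to save work in the subproblem \cite{ZPR}. On the geometric side, Dudley \cite{Du} and Bronshtein and Ivanov \cite{BI} showed that $O(\eps^{-(m-1)/2})$ facets or vertices approximate any convex body in $\R^m$. Schneider and Wieacker \cite{SW} related such rates to the dimension of the set of farthest points. These results do not count Benders cuts. Each cut \eqref{cut} has its own minimization over $x$, so the extreme rays of the dual cone $K^+$ are not enough.

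The relevant quantity turns out to be the dimension $s$ of the $n$-skeleton of $K^+$. Let $\Nopt(\eps)$ be the worst-case number of cuts under the best rule for choosing $u$. Let $\Nex(\eps)$ be the worst-case number for Algorithm 1 of \cite{WA} with extreme optimal multipliers. Precise definitions are given in Section 2. For a class of cones that includes the polyhedral, second-order, semidefinite, exponential and power cones, we prove
\begin{equation}\label{main}
\Nopt(\eps)\asymp\eps^{-(s+n)/2},\qquad
\eps^{-s+(s-n)/2^{n+1}}\lesssim\Nex(\eps)\lesssim\eps^{-s}.
\end{equation}
For a $10\times10$ matrix inequality with three continuous variables, for example, covering the multipliers gives the exponent $55$. The true exponent for exact multipliers lies between $18$ and $19$, and the optimal exponent is $11$. The estimates \eqref{main} also hold for semi-infinite constraints in $C^2([0,1]^q)$, where the multiplier space is infinite-dimensional. No compactness of $Y$ and no regularity in $y$ are required.

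The reason that rounding helps is geometric. In the hard cases, the $\eps$-optimal multipliers of a subproblem form a plate in the skeleton, of width $\sqrt\eps$ in $s-n$ directions and $\eps$ in the other $n$. Such a plate cannot avoid the $n$-dimensional faces of a grid of mesh $\sqrt\eps$. It can, however, be tilted so as to avoid a great many earlier exact multipliers.

Section 2 fixes the setting. Section 3 contains the results on multipliers and on the geometry of $K^+$. Section 4 states the rounding algorithm and proves \eqref{main}, and Section 5 records what remains open.

\section{Preliminaries}

We write $K^+=\{u\in Z^*:\ip uz\ge0\ \forall z\in K\}$, and $\mathbb B$ for the closed unit ball of $Z^*$. The space $\R^m$ carries the Euclidean norm $|\cdot|$. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $(Z,K)$ and $n$, and $\eps$ is always sufficiently small.

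For $y\in Y$, let $P(y)$ be the subproblem obtained by fixing $y$ in (VOP). Denote its value by $v(y)$ and its set of optimal Lagrange multipliers by $U(y)$. For $n\ge1$, let $\mathcal M(K,n)$ be the class of problems \eqref{vop} that satisfy the following assumption.

\medskip
(A) {\it $X$ is compact and convex, with $\dim X\le n$. For each $y\in Y$, the function $f(\cdot,y)$ is continuous and convex, the map $g(\cdot,y)$ is continuous and $K$-convex, and $-g(\hat x,y)\in{\rm int}\,K$ for some $\hat x\in X$. Moreover $\|g\|\le1$ on $X\times Y$, and $U(y)\subset\mathbb B$ for all $y$.}
\medskip

The last two bounds are a normalization. If $\|g\|\le G$ and the multipliers have norm at most $R$, divide $g$ by $G$ and $f$ by $GR$; this replaces $\eps$ by $\eps/(GR)$. Such bounds exist under the hypotheses of \cite[Theorem 4.4]{WA}. Since (A) makes every subproblem feasible, feasibility cuts play no role.

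By duality \cite[Propositions 3.1, 3.2 and 3.6]{WA}, we have $v(y)=\max_{K^+}L(y,\cdot)$, and $U(y)$ is the set of maximizers. The function $L(y,\cdot)$ is concave, weak$^*$ upper semicontinuous and $1$-Lipschitz. Hence $U(y)$ is nonempty, convex and weak$^*$ compact, and so it has extreme points.

The decomposition starts from some $y_1\in Y$ and a cut $u_1\in K^+$. For $k\ge2$ it computes
\begin{equation}\label{master}
\eta_k=\min_{y\in Y}\ \max_{i<k}L(y,u_i)
\end{equation}
together with a minimizer $y_k$, which we assume to exist, as in \cite{WA}. It stops if
\begin{equation}\label{stop}
\min_{i\le k}v(y_i)\le\eta_k+\eps,
\end{equation}
and otherwise it adds a cut $u_k\in K^+$. By weak duality, \eqref{stop} certifies an $\eps$-optimal solution. Algorithm 1 of \cite{WA} is the case $u_k\in U(y_k)$.

Let $\Nopt(\eps)$ be the least $N$ such that some rule for choosing the $u_k$ stops after at most $N$ cuts on every problem in $\mathcal M(K,n)$. Let $\Nex(\eps)$ be the largest number of cuts in a run on such a problem in which each $u_k$ is an extreme point of $U(y_k)$.

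The \emph{$n$-skeleton} $\skel_nQ$ of a convex set $Q$ consists of the points of $Q$ that are not in the relative interior of an $(n+1)$-dimensional simplex contained in $Q$. In finite dimensions it is the union of the faces of dimension at most $n$. We put
\[
S_n:=\skel_nK^+.
\]
If $Z=\R^m$ and $u\in K^+$, then $N_u:=\{e:u\pm\tau e\in K^+\text{ for some }\tau>0\}$ is the span of the smallest face containing $u$. Thus $u\in S_n$ if and only if $\dim N_u\le n$.

We call $K\subset\R^m$ \emph{tame} if it is closed, convex and pointed, has nonempty interior, and is definable in an o-minimal expansion of the real field. The reader may take ``definable'' to mean semialgebraic; the wider notion admits the exponential and power cones. For tame $K$ the set $S_n$ is definable, so it has a dimension. We use four known facts.

\begin{itemize}
\item[(F1)] \cite{DM} A definable set splits into finitely many definable $C^2$ manifolds, on each of which finitely many prescribed definable maps are continuous. A nonempty definable set $A$ satisfies $\dim(\overline A\setminus A)<\dim A$. A definable family of nonempty sets has a definable selection.
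\item[(F2)] (Yomdin--Gromov lemma, \cite[Theorem 2.3]{PW}.) A bounded definable set of dimension $s$ is the union of the images of finitely many $C^2$ maps on $(0,1)^s$ with bounded derivatives up to order two.
\item[(F3)] (Straszewicz; see the proof of \cite[Theorem 18.6]{Ro}.) Every extreme point of a compact convex set $Q$ in a Euclidean space is a limit of points of $Q$, each of which is farthest in $Q$ from some point of the space.
\item[(F4)] (Arya, Arya, da Fonseca and Mount \cite{AAFM}.) A convex body in $\R^m$ is within Hausdorff distance $\eps$ of a polytope with $O(\eps^{-(m-1)/2})$ faces, counting faces of all dimensions.
\end{itemize}

\section{Multipliers and the skeleton of the dual cone}

This section concerns a single subproblem. We first construct small sets that contain a nearly optimal multiplier for every subproblem. We then construct subproblems that have few nearly optimal multipliers.

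The first proposition is a form of the classical dimension count behind the rank bound of semidefinite programming \cite{Pa}. We need it for arbitrary convex subsets of $K^+$ and for nonsmooth data.

\begin{pro}\label{skeleton}
Assume {\rm(A)}, let $y\in Y$, and let $Q\subset K^+$ be convex. Then every extreme point of the set of maximizers of $L(y,\cdot)$ over $Q$ belongs to $\skel_nQ$.
\end{pro}

{\bf Proof.} Let $u=\sum_{i=0}^{n+1}\lambda_iw_i$ be a maximizer, where the $w_i\in Q$ are affinely independent, $\lambda_i>0$ and $\sum\lambda_i=1$. On the affine hull of $X$, define $\varphi_i=f(\cdot,y)+\ip{w_i}{g(\cdot,y)}$ on $X$ and $\varphi_i=+\infty$ elsewhere. These convex functions have the same domain. Let $\bar x$ minimize $\sum\lambda_i\varphi_i$. The sum rule \cite[Theorem 23.8]{Ro} gives $a_i\in\partial\varphi_i(\bar x)$ with $\sum\lambda_ia_i=0$.

The $n+2$ vectors $a_i$ lie in a space of dimension at most $n$. Hence there is $\mu\ne0$ with $\sum\mu_i=0$ and $\sum\mu_ia_i=0$. Put $e=\sum\mu_iw_i\ne0$. For small $|\tau|$ the weights $\lambda_i+\tau\mu_i$ are positive, and $\bar x$ minimizes $\sum(\lambda_i+\tau\mu_i)\varphi_i$. Therefore
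\[
L(y,u+\tau e)=L(y,u)+\tau\ip e{g(\bar x,y)}.
\]
The slope vanishes because $u$ is a maximizer. So $u\pm\tau e$ are maximizers too, and $u$ is not extreme. $\Box$

\medskip
Call a finite set $\mathcal N\subset K^+$ an \emph{$\eps$-dictionary} if $\max_{u\in\mathcal N}L(y,u)\ge v(y)-\eps$ for every problem in $\mathcal M(K,n)$ and every $y\in Y$. Consider the following condition.

\medskip
(C$_s$) {\it $S_n\cap\mathbb B$ is covered by the images of finitely many maps $\psi:[0,1]^s\to K^+$ that are differentiable in norm and have Lipschitz derivative.}
\medskip

By (F2) and extension to the closed cube, a tame cone satisfies (C$_s$) with $s=\dim S_n$.

\begin{pro}\label{dict}
Under {\rm(C$_s$)} there is an $\eps$-dictionary of size $O(\eps^{-(s+n)/2})$.
\end{pro}

{\bf Proof.} Let $\omega=1/\lceil\eps^{-1/2}\rceil$, and triangulate $[0,1]^s$ into $O(\omega^{-s})$ simplices of diameter $O(\omega)$. For each map $\psi$ and each simplex $\sigma$, with vertices $t_0,\dots,t_s$, put
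\[
Q_\sigma={\rm conv}\{\psi(t_0),\dots,\psi(t_s)\}\subset K^+.
\]
This polytope has diameter $O(\omega)$. By Taylor's formula, $\|\psi(\sum\lambda_it_i)-\sum\lambda_i\psi(t_i)\|=O(\omega^2)$ for all convex weights $\lambda_i$. Let $\mathcal N$ consist, for all $\psi$ and $\sigma$, of the convex combinations of at most $n+1$ of the points $\psi(t_i)$ with weights in $\omega\mathbb Z$. Then $|\mathcal N|=O(\omega^{-s-n})$.

Given $y$, take an extreme point of $U(y)$. By Proposition \ref{skeleton} it lies in $S_n\cap\mathbb B$, and hence within $O(\omega^2)$ of some $Q_\sigma$. Thus $\max_{Q_\sigma}L(y,\cdot)\ge v(y)-O(\omega^2)$.

Now apply Proposition \ref{skeleton} again, this time to $Q_\sigma$. The maximum over $Q_\sigma$ is attained on a face of dimension at most $n$, and so at a convex combination of at most $n+1$ of the $\psi(t_i)$. Round its weights to $\omega\mathbb Z$, keeping their sum equal to $1$. The point moves by $O(\omega\,{\rm diam}\,Q_\sigma)=O(\omega^2)$. So $\mathcal N$ is an $O(\eps)$-dictionary, and it remains to rescale $\eps$. $\Box$

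\medskip
For a cone with no regularity at all, the same bound holds with $m-1$ in place of $s$.

\begin{pro}\label{anycone}
Let $K\subset\R^m$ be any pointed closed convex cone with nonempty interior, and let $n<m$. Then there is an $\eps$-dictionary of size $O(\eps^{-(m+n-1)/2})$.
\end{pro}

{\bf Proof.} Let $Q=K^+\cap\mathbb B$, fix $u^\circ\in{\rm int}\,Q$, and let $\gamma$ be the gauge of $Q-u^\circ$. Apply (F4) to the body $\{z:\gamma(z)+|z|\le1\}$ and shrink the resulting polytope slightly. We obtain a polytope $P$ with $O(\eps^{-(m-1)/2})$ faces and with $0$ in its interior, such that
\begin{equation}\label{shell}
1-O(\eps)\le\gamma(z)+|z|\le1\qquad(z\in\partial P).
\end{equation}
The map $\psi(z)=u^\circ+z/\gamma(z)$ is Lipschitz from $\partial P$ onto $\partial Q$.

Let $z,z'$ lie in a facet $F$. Apply \eqref{shell} to $z$, $z'$ and their midpoint. Since $\gamma$ is convex, we get $|z|+|z'|-|z+z'|=O(\eps)$. The angle between $z$ and $z'$ is therefore $O(\sqrt\eps)$. By \eqref{shell}, $|z|$ is within $O(\eps)$ of a Lipschitz function of $z/|z|$, so ${\rm diam}\,F=O(\sqrt\eps)$.

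Fix $z_F\in F$ and put $\ell_F(z)=1-\ip{z_F}{z}/|z_F|$. The angle estimate and \eqref{shell} give $\gamma\le\ell_F\le\gamma+O(\eps)$ on $F$. Hence $T_F(z)=u^\circ+z/\ell_F(z)$ maps $F$ into $Q$, and $|T_F-\psi|=O(\eps)$ on $F$. The map $T_F$ is projective and injective on $F$. So $T_F(F)$ is a polytope whose faces are the images of the faces of $F$.

Take an $\eps$-net of each face of $P$ of dimension at most $n$, and let $\mathcal N$ be the image of these nets under $\psi$. Each net has $O(\eps^{-n/2})$ points, so $\mathcal N$ has the stated size. An extreme point of $U(y)$ lies in $S_n\cap\mathbb B\subset\partial Q$, and hence within $O(\eps)$ of some $T_F(F)$. By Proposition \ref{skeleton}, $L(y,\cdot)$ attains its maximum over $T_F(F)$ on a face of dimension at most $n$. That maximizer is within $O(\eps)$ of $\mathcal N$. Rescaling $\eps$ finishes the argument. $\Box$

\medskip
We turn to the hard subproblems. Write $t=(a,h)\in\R^j\times\R^n$. For an $n\times j$ matrix $M$, put
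\[
B_M(a,h)=h-Ma,\qquad \rho_{t,M}(t')=|t'-t|^2+|B_M(t'-t)|.
\]
The set $\{\rho_{t,M}\le\eps\}$ is the plate described in the introduction, with centre $t$ and slope $M$. The next proposition shows that every tame cone carries all such plates on a patch of its skeleton. No curvature or exposedness assumption is needed.

\begin{pro}\label{patch}
Let $K\subset\R^m$ be tame, $1\le n\le m$ and $s=\dim S_n$. Then $j:=s-n\ge0$. Moreover there are an open ball $O\subset\R^s$, a linear map $\pi:\R^m\to\R^s$, a map $\psi:O\to S_n\cap\mathbb B$ with $\pi\circ\psi={\rm id}$, and constants $\theta,\kappa\in(0,1]$ with the following property.

For all $t\in O$ and $\|M\|\le\theta$, there is a subproblem on $X=[-1,1]^n$ with affine data that satisfies {\rm(A)}, has value $0$, and has the unique multiplier $\psi(t)$. Its dual function $L=-d_{t,M}$ satisfies
\begin{align}
&d_{t,M}(w)\ge\kappa\min\{1,\rho_{t,M}(\pi w)\}&&(w\in K^+),\label{low}\\
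&\kappa\rho_{t,M}(t')\le d_{t,M}(\psi(t'))\le\kappa^{-1}\rho_{t,M}(t')&&(t'\in O).\label{two}
\end{align}
\end{pro}

{\bf Proof.} Let $\Pi:\R^m\to\R^n$ be linear and onto. Each nonempty fibre of $\Pi$ in $K^+$ is closed, convex and contains no line, so it has an extreme point $u$. Then $N_u\cap\ker\Pi=\{0\}$, and so $u\in S_n$. Thus $\Pi(S_n)=\Pi(K^+)$, which has dimension $n$. This proves $s\ge n$.

\emph{A patch with quadratic growth.} By (F1) there is a definable $C^2$ manifold $\Sigma\subset S_n\cap{\rm int}\,\mathbb B$ of dimension $s$, relatively open in $S_n$, on which $N_u$ has constant dimension and depends continuously on $u$. To obtain it, take a piece of dimension $s$ and delete the closures of the other pieces. Call $u\in\Sigma$ \emph{good} if there is $c\in\R^m$ with
\begin{equation}\label{good}
\ip c{w-u}\le-{\rm dist}(w-u,N_u)^2\qquad(w\in K^+,\ |w|\le2).
\end{equation}

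We claim that good points are dense in $\Sigma$. Let $u_0\in\Sigma$, and let $W$ be a linear complement of $N_{u_0}$. Then $u_0$ is an extreme point of $Q=K^+\cap(u_0+W)\cap3\mathbb B$. By (F3), arbitrarily near $u_0$ there is a point $u$ that is farthest in $Q$ from some point $p$. This $u$ is extreme in $Q$ and has $|u|<1$, so $N_u\cap W=\{0\}$. Hence $\dim N_u\le\dim N_{u_0}\le n$, that is, $u\in S_n$. If $u$ is near enough to $u_0$, it follows that $u\in\Sigma$ and $\R^m=N_u\oplus W$.

Let $J$ be the projection onto $W$ along $N_u$. For one sufficiently small $\tau>0$ and all $w$ as in \eqref{good}, the point
\[
u+\tau J(w-u)=\tau w+(1-\tau)\Big(u-\frac{\tau}{1-\tau}(I-J)(w-u)\Big)
\]
lies in $Q$, because $K^+$ contains a neighbourhood of $u$ in $u+N_u$. This point is no farther from $p$ than $u$ is, so
\[
2\ip{u-p}{J(w-u)}\le-\tau|J(w-u)|^2\le-\tau\,{\rm dist}(w-u,N_u)^2.
\]
Thus \eqref{good} holds with $c=2\tau^{-1}J^T(u-p)$, and the claim follows.

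The set of good points is definable and dense, so it has nonempty interior in $\Sigma$. By (F1) we may shrink $\Sigma$ so that all its points are good, with a bounded choice of $c=c(u)$. Taking $w=0$ and $w=2u$ in \eqref{good} shows that $\ip{c(u)}u=0$.

\emph{Coordinates.} Fix $u_0\in\Sigma$. A neighbourhood of $u_0$ in $u_0+N_{u_0}$ lies in $S_n$, and hence in $\Sigma$. So $N_{u_0}$ is contained in the tangent space of $\Sigma$ at $u_0$. Choose $\pi$ to be bijective on this tangent space and to map $N_{u_0}$ into $\{0\}\times\R^n$. Let $\psi$ be the local inverse of $\pi|_\Sigma$ on a small ball $O$ about $\pi u_0$. If $O$ and $\theta$ are small enough, then $\psi$ has bounded second derivatives, $\rho_{t,M}\le1$ on $O$, and
\begin{equation}\label{inj}
|e|\lesssim|B_M\pi e|\qquad(e\in N_{\psi(t)},\ t\in O,\ \|M\|\le\theta).
\end{equation}

\emph{The subproblem.} Put $u=\psi(t)$, $c=c(u)$ and $B=B_M$, and define
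\[
f(x)=-\lambda\ip x{Bt},\qquad g(x)=\lambda\,(c+\pi^TB^Tx),
\]
where the constant $\lambda>0$ is so small that $|g|\le1$ on $X$. Minimizing the Lagrangian over $X$ gives $L=-d$, where
\[
d(w)=\lambda\big(-\ip c{w-u}+\|B\pi(w-u)\|_1\big).
\]
Let $w\in K^+$ with $|w|\le2$, and write $w-u=e+e'$ with $e\in N_u$ and $e'\perp N_u$. By \eqref{good}, $d(w)\gtrsim|e'|^2+|B\pi(w-u)|$. By \eqref{inj}, $|e|\lesssim|B\pi(w-u)|+|e'|$. Since $w$ is bounded, these estimates give
\[
d(w)\gtrsim|w-u|^2+|B\pi(w-u)|\gtrsim\rho_{t,M}(\pi w).
\]
If $|w|>2$, the segment from $u$ to $w$ crosses the sphere of radius $2$. Convexity and $d(u)=0$ then give $d(w)\gtrsim1$. This proves \eqref{low} and the left half of \eqref{two}, and it shows that $u$ is the only maximizer of $L$ on $K^+$. The $C^2$ function $t'\mapsto\ip c{\psi(t')}$ has its maximum $0$ at $t$, which gives the right half of \eqref{two}.

Finally, suppose that the Slater condition fails. Separating $g(X)$ from $-{\rm int}\,K$ gives a nonzero $w\in K^+$ with $\ip w{g(\cdot)}\ge0$ on $X$. Then $L(u+w)\ge L(u)$, contrary to uniqueness. So (A) holds, and the value of the subproblem is $L(u)=0$. $\Box$

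\medskip
We also need a long sequence of flats, each of which passes through its own point and avoids all earlier points. This is an ordered relative of the minimal distance problem of Cohen, Pohoata and Zakharov \cite{CPZ}; see also \cite{HPVZ,Po}. Tangent lines to curved sets are a standard source of examples for that problem. Here we use tangent flats to nested paraboloids.

\begin{pro}\label{flats}
Fix $j,n\ge1$ and $\theta>0$. For $0<\delta\le1$ there is a sequence of pairs $(t_k,M_k)$, with $t_k\in[0,1]^{j+n}$ and $\|M_k\|\le\theta$, such that
\[
|B_{M_k}(t_i-t_k)|\ge\delta\qquad(i<k).
\]
Its length is at least $c\,\delta^{-(j+n-j/2^n)}$, where $c=c(j,n,\theta)>0$.
\end{pro}

{\bf Proof.} It suffices to find such a sequence with $|t_k|$ and $\|M_k\|$ bounded in terms of $j$ and $n$. Indeed, we can then divide $a$ by a large constant, divide $h$ by a much larger one, and translate. This changes $\delta$ only by a constant factor.

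We use induction on $n$, starting from a single pair for $n=0$. Take the sequence for $n-1$ with parameter $\sqrt\delta$, and denote its members by $(a',h',M')$. Let $\ell$ range over $\delta\mathbb Z\cap[0,1]$. Let $(a^\circ,h^\circ)$ range over the points of $A\sqrt\delta\,\mathbb Z^{j+n-1}$ in the unit cube, where $A$ is a large constant. Form all the pairs
\[
a=a^\circ+\sqrt\delta\,a',\qquad h=\big(h^\circ+\sqrt\delta\,h',\ \ell-|a|^2\big),\qquad
M=\begin{pmatrix}M'\\-2a^T\end{pmatrix}.
\]
Order them first by increasing $\ell$, then by $(a^\circ,h^\circ)$ in any way, and then as in the given sequence.

For $i<k$, the last coordinate of $B_{M_k}(t_i-t_k)$ is
\[
\ell_i-\ell_k-|a_i-a_k|^2.
\]
This is at most $-\delta$ unless the two pairs have the same $\ell$ and the same $a^\circ$. Suppose that they do. If $h_i^\circ\ne h_k^\circ$, the first $n-1$ coordinates have norm at least $(A-O(1))\sqrt\delta\ge\delta$. If $h_i^\circ=h_k^\circ$, they have norm at least $\sqrt\delta\cdot\sqrt\delta$ by the induction hypothesis.

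The exponent $\alpha_n$ of the length thus satisfies $\alpha_0=0$ and $\alpha_n=1+\frac12(j+n-1)+\frac12\alpha_{n-1}$. The solution is $\alpha_n=j+n-j/2^n$. $\Box$

\section{The number of generalized Benders cuts}

We now apply the results of Section 3 to the decomposition. The following algorithm differs from Algorithm 1 of \cite{WA} only in the multiplier that it uses.

\medskip
{\bf Algorithm 2} (Decomposition with rounded multipliers)

{\bf Step 1}: Fix $\eps>0$ and an $\eps$-dictionary $\mathcal N$. Choose $y_1\in Y$ and set $k:=1$.

{\bf Step 2}: Solve $P(y_k)$. If $k\ge2$ and \eqref{stop} holds, stop. Otherwise choose $u_k\in\mathcal N$ with $L(y_k,u_k)\ge v(y_k)-\eps$.

{\bf Step 3}: Increase $k$ by one, obtain $(y_k,\eta_k)$ from \eqref{master}, and go back to Step 2.

\medskip
{\bf Remark 4.1.} Under (C$_s$), the dictionary need not be listed. One locates an extreme optimal multiplier in a chart and finds its simplex $\sigma$. One then maximizes $L(y_k,\cdot)$ over $Q_\sigma$, which is the dual of
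\[
\min_{x\in X}\Big\{f(x,y_k)+\max_{0\le i\le s}\ip{\psi(t_i)}{g(x,y_k)}\Big\},
\]
and rounds the weights of an extreme solution.

\medskip
The first theorem shows that Algorithm 2 is optimal up to a constant factor.

\begin{them}\label{opt}
{\rm(i)} Under {\rm(C$_s$)}, Algorithm 2 with the dictionary of Proposition \ref{dict} stops after $O(\eps^{-(s+n)/2})$ cuts on every problem in $\mathcal M(K,n)$. For the cones of Proposition \ref{anycone}, with $n<m$, it stops after $O(\eps^{-(m+n-1)/2})$ cuts.

{\rm(ii)} Let $K\subset\R^m$ be tame, $1\le n\le m$ and $s=\dim S_n$. There is a problem in $\mathcal M(K,n)$, with finite $Y$, data affine in $x$ and unique multipliers, on which every set of cuts \eqref{cut} that achieves \eqref{stop} has $\gtrsim\eps^{-(s+n)/2}$ elements. Consequently
\[
\Nopt(\eps)\asymp\eps^{-(s+n)/2}.
\]
\end{them}

{\bf Proof.} (i) If a cut is added at step $k\ge2$, then \eqref{stop} has failed, and so
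\begin{equation}\label{new}
L(y_k,u_i)\le\eta_k<v(y_k)-\eps\qquad(i<k).
\end{equation}
Hence $u_k$ differs from all earlier $u_i$, and there are at most $|\mathcal N|$ cuts.

(ii) Use Proposition \ref{patch} with $M=0$. Let $Y$ be the set of points $t=(a,h)\in O$ with $a\in3\sqrt{\eps/\kappa}\,\mathbb Z^j$ and $h\in3(\eps/\kappa)\mathbb Z^n$. Attach to $t\in Y$ the subproblem with dual function $-d_{t,0}$. Then $|Y|\asymp\eps^{-j/2-n}=\eps^{-(s+n)/2}$.

All subproblems have value $0$. So \eqref{stop} requires, for each $t\in Y$, a cut $w\in K^+$ with $d_{t,0}(w)\le\eps$. By \eqref{low}, the point $\pi w$ is then within $\sqrt{\eps/\kappa}$ of $t$ in the $a$-coordinates and within $\eps/\kappa$ in the $h$-coordinates. Thus no cut serves two points of $Y$. $\Box$

\medskip
For exact multipliers, Proposition \ref{flats} supplies a bad order in which to visit the subproblems. The difficulty is that the master problem chooses the order itself. We force its choice by adding auxiliary subproblems, which it visits first.

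\begin{them}\label{exact}
{\rm(i)} Under {\rm(C$_s$)}, $\Nex(\eps)\lesssim\eps^{-s}$.

{\rm(ii)} Let $K\subset\R^m$ be tame, $1\le n\le m$ and $s=\dim S_n$. Then
\[
\Nex(\eps)\gtrsim\eps^{-s+(s-n)/2^{n+1}}.
\]
This number of cuts occurs on a problem with finite $Y$, data affine in $x$ and unique multipliers, when ties in the master problem are broken by a fixed ordering of $Y$.
\end{them}

{\bf Proof.} (i) Here $v(y_k)=L(y_k,u_k)$. So \eqref{new} and the Lipschitz property of $L$ give $\|u_k-u_i\|>\eps$ for $i<k$. By Proposition \ref{skeleton} all the $u_k$ lie in $S_n\cap\mathbb B$, which is covered by finitely many Lipschitz images of $[0,1]^s$.

(ii) If $s=n$, use Theorem \ref{opt}(ii). Suppose that $j=s-n\ge1$, and keep the notation of Proposition \ref{patch}. Put
\[
C_0=18\kappa^{-2},\qquad \Gamma=3C_0/\kappa,\qquad r=4C_0\eps/\kappa.
\]

\emph{The main subproblems.} Consider the cubes $t^\circ+\sqrt r\,[0,1]^s$, where $t^\circ$ runs over a grid of spacing $(\sqrt\Gamma+5)\sqrt r$ in the ball concentric with $O$ of half its radius. In each cube place a copy, scaled by $\sqrt r$, of the sequence of Proposition \ref{flats} with $\delta=\Gamma\sqrt r$. Concatenating these copies gives pairs $(t_k,M_k)$, $1\le k\le N$, with
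\[
N\gtrsim r^{-s/2}\,(\sqrt r)^{-(s-j/2^n)}\asymp\eps^{-s+j/2^{n+1}}.
\]
Write $\rho_k=\rho_{t_k,M_k}$ and $d_k=d_{t_k,M_k}$. For $i<k$ we have $\rho_k(t_i)\ge\Gamma r$. This comes from the second term of $\rho_k$ if the two points lie in the same cube, and from the first term otherwise. By \eqref{two},
\begin{equation}\label{far}
d_k(\psi(t_i))\ge3C_0r\qquad(i<k).
\end{equation}

\emph{The auxiliary subproblems.} Let $e_1$ be the first unit vector of $\R^j$, and put $\hat t_k=t_k+2\sqrt r\,(e_1,M_ke_1)\in O$. Let $\hat\rho_k$ and $\hat d_k$ correspond to $(\hat t_k,M_k)$. Each $\hat t_i$ is at distance at least $\sqrt r$ from every cube, so $\rho_k(\hat t_i)\ge r$ for all $i$ and $k$. Also $B_{M_k}(\hat t_k-t_k)=0$ and $|\hat t_k-t_k|\le3\sqrt r$, so $\rho_k\le2\hat\rho_k+18r$. By \eqref{two},
\begin{equation}\label{twin}
\kappa r\le d_k(w)\le C_0\big(\hat d_k(w)+r\big)\qquad\text{for all $k$ and all } w\in\{\psi(\hat t_1),\dots,\psi(\hat t_N)\}.
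\end{equation}

Run Algorithm 1 with tolerance $r$ on the auxiliary subproblems alone. It never cuts twice at the same subproblem, so it stops. Let $\hat P_1,\dots,\hat P_p$ be the subproblems at which it cuts, in order, and let $\hat u_1,\dots,\hat u_p$ be their multipliers. Put
\[
D_l=\max_{1\le k\le N}\ \min_{i\le l}\hat d_k(\hat u_i)\qquad(1\le l\le p).
\]
Then $D_p\le r$. For $l<p$ we have $D_l>r$, and the maximum is attained at $\hat P_{l+1}$. By \eqref{twin},
\begin{equation}\label{floor}
b_k:=\min_{i\le p}d_k(\hat u_i)\in[\kappa r,\,2C_0r].
\end{equation}

\emph{The problem.} Choose numbers $2\eps>\sigma_1>\dots>\sigma_N>\eps$, and put $\lambda_k=\sigma_k/b_k$. Then $\lambda_k<2\eps/(\kappa r)=1/(2C_0)$. Let $P_k$ be the subproblem of $(t_k,M_k)$ with both $f$ and $g$ multiplied by $\lambda_k$. It satisfies (A), its dual function is $-\lambda_kd_k$, and its unique multiplier is $\psi(t_k)$. Let $Y$ index the list
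\[
\hat P_1,\dots,\hat P_p,\ P_1,\dots,P_N.
\]
Start at $\hat P_1$, and break ties by the order of this list. Every subproblem has value $0$, and the master objective is $0$ at each subproblem already cut. The algorithm continues as long as the master value is below $-\eps$.

After the cuts $\hat u_1,\dots,\hat u_l$ with $l<p$, inequality \eqref{twin} gives
\[
\lambda_k\min_{i\le l}d_k(\hat u_i)\le\lambda_kC_0(D_l+r)<D_l\qquad(1\le k\le N).
\]
So the master returns $\hat P_{l+1}$, with value $-D_l<-r<-\eps$. The first $p$ cuts are therefore $\hat u_1,\dots,\hat u_p$.

Suppose that they have been followed by $\psi(t_1),\dots,\psi(t_{k-1})$, where $1\le k\le N$. By \eqref{far} and \eqref{floor}, the master objective at $P_{k'}$ equals $-\lambda_{k'}b_{k'}=-\sigma_{k'}$ for every $k'\ge k$. So the master returns $P_k$, with value $-\sigma_k<-\eps$, and the cut $\psi(t_k)$ is added. Hence the run makes at least $N$ cuts. $\Box$

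\medskip
If $s=n$, the two theorems give $\Nex\asymp\Nopt\asymp\eps^{-n}$. If $s>n$, they give
\[
\Nex(\eps)/\Nopt(\eps)\gtrsim\eps^{-(s-n)(1-2^{-n})/2}.
\]
Since the multipliers in Theorem \ref{exact}(ii) are unique, no rule for selecting among optimal multipliers can remove this loss.

\medskip
{\bf Example 4.1.} The following cones are tame and self-dual, and $s$ can be read off from their faces.
\begin{center}
\begin{tabular}{lcc}
$K$&$s$&exponent of $\Nopt$\\ \hline
$\R^m_+$, $\ n\le m$&$n$&$n$\\
second-order cone in $\R^m$, $\ n<m$&$m-1$&$(m+n-1)/2$\\
product of at least $n$ second-order cones in $\R^3$&$2n$&$3n/2$\\
positive semidefinite $p\times p$ matrices&$\nu p-\binom\nu2$&$\big(n+\nu p-\binom\nu2\big)/2$
\end{tabular}
\end{center}
In the last row $n\le\binom{p+1}2$, and $\nu$ is the largest integer with $\binom{\nu+1}2\le n$; the skeleton consists of the matrices of rank at most $\nu$. The second row shows that the exponent in Proposition \ref{anycone} cannot be lowered. In the third row the exponent does not depend on the number of conic constraints.

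\medskip
The skeleton can be finite-dimensional even when $K^+$ is not. This happens for smooth semi-infinite constraints.

\begin{them}\label{sip}
Let $q\ge1$, let $Z=C^2([0,1]^q)$ with $\|z\|=\max_{|\alpha|\le2}\|\partial^\alpha z\|_\infty$, and let $K$ be the cone of nonnegative functions. Then \eqref{main} holds with $s=n(q+1)$. In particular,
\[
\Nopt(\eps)\asymp\eps^{-n(1+q/2)}.
\]
\end{them}

{\bf Proof.} The constant $1$ is interior to $K$. Each $u\in K^+$ satisfies $|\ip uz|\le\ip u1\|z\|_\infty$, so it is a nonnegative measure whose norm equals its mass. Suppose that its support has more than $n$ points. Then $u=u_0+\dots+u_n$ with nonzero, mutually singular $u_i\in K^+$. So $u$ is the barycentre of the simplex with vertices $0,(n+2)u_0,\dots,(n+2)u_n$, and $u\notin S_n$. Hence $S_n\cap\mathbb B$ is covered by the map
\[
(\beta,\tau_1,\dots,\tau_n)\mapsto\sum_{i=1}^n\beta_i\delta_{\tau_i},\qquad \beta\in[0,1]^n,\ \ \tau_i\in[0,1]^q,
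\]
where $\delta_\tau$ is evaluation at $\tau$. By Taylor's formula, this map is differentiable in the norm of $Z^*$ and has Lipschitz derivative. So (C$_s$) holds, and the upper bounds follow from Theorems \ref{opt}(i) and \ref{exact}(i).

For the lower bounds, let $Z_0$ be the space of polynomials of degree at most $2n$. The cone $K_0=K\cap Z_0$ is semialgebraic and tame, and $K_0^+$ is generated by the restrictions of the $\delta_\tau$. The polynomial $\prod_{i=1}^n|\tau-\tau_i|^2$ belongs to $K_0$ and vanishes only at $\tau_1,\dots,\tau_n$. It therefore exposes the face generated by these evaluations. Together with polynomial interpolation, it also shows that a nonnegative measure with at most $n$ atoms is determined, among all nonnegative measures, by its restriction to $Z_0$. Conversely, by Carath\'eodory's theorem, each point of a face of dimension at most $n$ is a nonnegative combination of at most $n$ evaluations. So $\skel_nK_0^+$ consists exactly of the restrictions of these atomic measures, and it has dimension $n(q+1)$.

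Now regard the problems of Theorems \ref{opt}(ii) and \ref{exact}(ii) for $K_0$ as problems for $K$. A cut depends only on the restriction of $u$ to $Z_0$. The Slater condition persists, because interior points of $K_0$ are strictly positive functions. Each multiplier lies in $\skel_nK_0^+$, and so it has a unique extension in $K^+$. Finally, the change of norm on $Z_0$ rescales $\eps$ only by a constant. $\Box$

\section{Conclusions}

For tame cones and for smooth semi-infinite constraints, the optimal worst-case number of generalized Benders cuts has order $\eps^{-(s+n)/2}$. The exponent depends only on the number $n$ of continuous variables and on the dimension $s$ of the $n$-skeleton of the dual cone. A fixed dictionary of rounded multipliers attains it, whereas exact optimal multipliers do not when $s>n$.

These are worst-case results over all discrete sets, for cuts of the form \eqref{cut}. They do not measure the cost of the master problem, and the constants depend on $K$ and $n$. The exponent of $\Nex$ is determined here only to within $(s-n)/2^{n+1}$. We leave open whether the lower bound in Theorem \ref{exact}(ii) is sharp when $s>n$.

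\end{document}
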